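# Minimax rates for generalized Ornstein–Uhlenbeck processes with bounded jumps: a phase transition at tail index two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the stationary generalized Ornstein–Uhlenbeck process whose invariant law is that of $A_\infty=\int_0^\infty e^{-\xi_t}dt$, and estimate the Lévy density $\nu$ of $\xi$ from $n$ observations at a fixed step $\Delta$. We assume that $\xi$ has bounded jumps and no Gaussian part, and that on each half-line $\nu$ is the sum of a singularity $\alpha_\pm/|y|$ at the origin and a function of integer Sobolev smoothness $s\ge1$. If $\Delta(\alpha_++\alpha_-)\le\beta$, the minimax rate in probability for $y\nu(y)$ in $L^2$ is $n^{-s/(2s+2\beta+1+\min(\theta,2))}$, where $\theta\in(0,\infty]$ is the tail index of $A_\infty$. At $\theta=2$, $n$ is replaced by $n\log n$. The estimator is based on a conditional version of the moment recursion for $A_\infty$.

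## 1. Introduction

Let $\xi$ be a Lévy process drifting to $+\infty$. Its exponential functional $A_\infty=\int_0^\infty e^{-\xi_t}dt$ gives the invariant law of the generalized Ornstein–Uhlenbeck (GOU) process
$$V_t=e^{-\xi_t}\Big(V_0+\int_0^te^{\xi_r}dr\Big),\tag{1}$$
see Carmona, Petit and Yor [4]. Up to a constant factor, (1) is the squared volatility in the COGARCH model of Klüppelberg, Lindner and Maller [11]. Other applications are surveyed by Bertoin and Yor [3].

Belomestny and Panov [1, 2] posed the problem of recovering the Lévy triplet of $\xi$ from a stationary sample $V_0,V_\Delta,\dots,V_{n\Delta}$. Their method uses the Laplace exponent $\psi(z)=-\log\mathbb Ee^{-z\xi_1}$ and the recursion
$$\psi(z)\,\mathbb E A_\infty^{z}=z\,\mathbb E A_\infty^{z-1},\tag{2}$$
see also Maulik and Zwart [12]. For subordinators of finite activity, [2] obtains a weighted $L^2$ rate $n^{-s/(2s+2\gamma+3)}$ for the Lévy density if the Mellin transform of $A_\infty$ decays like $|u|^{-\gamma}$. If the decay is exponential, the rate is $(\log n)^{-s}$.

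These estimators use only the marginal law of the sample, and the lower bounds in [1, 2] concern independent copies of $A_\infty$. To our knowledge, the optimal rate for the observed process has remained unknown.

We determine this rate for processes with bounded jumps, no Gaussian part, and a Lévy density which is $s$-smooth on each half-line apart from a singularity $\alpha_\pm/|y|$, where $\Delta(\alpha_++\alpha_-)\le\beta$. The jumps may have both signs and infinite activity, and the drift is unknown. Let $\theta$ be the positive zero of $\psi$, with $\theta=\infty$ for subordinators. By the Kesten–Goldie theorem [10, 7], $\theta$ is the tail index of $A_\infty$. On the classes of Section 2, the minimax rate in probability for $y\nu(y)$ in $L^2$ is $U^{-s}$, where
$$U=U_n=\begin{cases}n^{1/(2s+2\beta+1+\theta)},&0<\theta<2,\\ (n\log n)^{1/(2s+2\beta+3)},&\theta=2,\\ n^{1/(2s+2\beta+3)},&2<\theta\le\infty.\end{cases}\tag{3}$$

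So the decay of the Mellin transform plays no role. For the subordinators of [1, 2], restricted to bounded jumps, the rate is $n^{-s/(2s+3)}$ for every drift, including zero. The index $\theta$, which in [1] only delimits the strip where (2) holds, governs the difficulty of the problem. Once $A_\infty$ has infinite variance, heavier tails give faster rates.

The heuristic reason is as follows. If $V_0=v$, the effect of a jump on $\log V_\Delta$ depends on its unobserved time, and this blurs its size by an amount of order $1/(1+v)$. A transition from $v$ therefore carries information of order $u^{-2\beta}\min\{1,(1+v)/u\}^2$ about the frequency $u$ of $\nu$. The average of this quantity is dominated by ordinary values of $v$ if $\theta>2$, and by extremes $v\asymp u$ if $\theta<2$. At $\theta=2$ all intermediate scales contribute.

Our procedure uses the fact that the generator commutes with the transition operator. This source of estimating equations is due to Hansen and Scheinkman [8]. Here it gives an equation linear in the triplet, and the main work is to invert it with no loss in the rate. Low frequencies are handled by (2), as in [1].

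Several other ideas have precedents.

- Neumann and Reiß [13] showed how the decay of the characteristic function governs estimation when $\xi$ itself is observed.
- Our smoothness class and the expansion (4) are modelled on Trabs [14].
- Gobet, Hoffmann and Reiß [6] solved the low-frequency problem for reflected scalar diffusions by a spectral method that relies on reversibility.
- Drees, Segers and Warchoł [5] estimate the multiplicative increments of a Markov chain from its extremes.
- Holzmann and Meister [9] found rates depending on the design tail in random coefficient regression.

Section 2 states the assumptions and Section 3 describes the estimator. Section 4 proves the upper bound (Theorem 4.3) and the lower bound (Theorem 4.4). The Appendix contains three auxiliary lemmas.

## 2. Assumptions on the model

### 2.1. The Lévy triplet

Fix $\Delta>0$, an integer $s\ge1$, $\beta\ge0$ and $R\ge1$. Fix also an even smooth function $\Theta:\mathbb R\to[0,1]$, equal to one on $[-1/2,1/2]$ and supported in $[-1,1]$. We consider processes with
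$$\psi(z)=cz+\int(1-e^{-zy})\nu(y)\,dy,$$
and write $\tau=(c,\nu)$ and $k(y)=y\nu(y)$.

**(A1)** $|c|\le R$, the density $\nu\geq 0$ vanishes outside $[-R,R]$, and
$$\nu(y)=\alpha_\pm\frac{\Theta(y)}{|y|}+\tilde\nu(y)\quad\text{for }\pm y>0,\qquad\|\tilde\nu\|_{H^s(\mathbb R_\pm)}\le R,$$
where $\alpha_\pm\ge0$ and $\alpha:=\alpha_++\alpha_-\le\beta/\Delta$.

The function $\tilde\nu$ may be discontinuous at zero. Let $\mathcal K$ be the convex set of pairs satisfying (A1). For $u\ge1$,
$$\psi(\mathrm iu)=\mathrm icu+\alpha\log u+\sum_{j=0}^s\gamma_ju^{-j}+u^{-s}\varrho(u),\qquad|\gamma_j|+\|\varrho\|_{H^1(1,\infty)}\lesssim1.\tag{4}$$
Indeed, the singular part of $\nu$ contributes $\alpha/u$ plus a rapidly decreasing function to $\partial_u\psi(\mathrm iu)$. For $\tilde\nu$ we integrate by parts $s$ times on each half-line. In particular, $\varphi(u):=e^{-\Delta\psi(\mathrm iu)}$ satisfies $|\varphi(u)|\asymp u^{-\alpha\Delta}\ge u^{-\beta}$.

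### 2.2. Stationarity and the tail index

Fix $\theta\in(0,\infty]$.

**(A2)** $\sup|k|\ge1/R$ and $\psi(1/R)\ge R^{-2}$.

**(A3)** If $\theta<\infty$, then $\psi(\theta)\le0$, that is, the tail index is at most $\theta$. If $\theta=\infty$, then $\xi$ is a subordinator.

Let $\mathscr A$ be the class defined by (A1)–(A3). Every process satisfying (A1) with $\nu\ne0$ and $\mathbb E\xi_1>0$ belongs to $\mathscr A$ when $\theta$ is its tail index and $R$ is large.

**Example 1.** A compound Poisson subordinator with drift $c\ge0$ and a nonzero Lévy density in $H^s(\mathbb R_+)$ of bounded support has $\beta=0$ and $\theta=\infty$.

**Example 2.** In a stationary COGARCH model, $\xi$ has positive drift and only negative jumps, so $\theta<\infty$. Assumption (A1) holds for suitable $\beta$ and $R$ if, for instance, the driving noise has Lévy density $g(x^2)/|x|$ with $g$ smooth and compactly supported.

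Throughout, $V$ is stationary, $X_j=\log V_{j\Delta}$, and $\pi$ is the law of $X_0$. The symbols $\lesssim$, $O_P$ and $o_P$ are uniform over the class considered, and $n$ is large. We write $\langle g,h\rangle=\int g\bar h$, and $\|\cdot\|_J$ for the norm of $L^2(J)$.

## 3. Estimation of the Lévy triplet

### 3.1. A conditional moment recursion

Define the conditional Mellin transform
$$f_z(x)=\mathbb E\big[(V_\Delta/V_0)^z\mid X_0=x\big]$$
and the operators
$$D_u^\tau g(x)=cg'(x)+\int\big(g(x)-g(x-y)\big)e^{-\mathrm iuy}\nu(y)\,dy,$$
$$B_u(g,h)(x)=e^{-x}\big\{\mathrm iu\,(g(x)-h(x))+g'(x)\big\}.$$

**Proposition 3.1.** *Under (A1), for all real $u$,*
$$D^\tau_uf_{\mathrm iu}=B_u(f_{\mathrm iu},f_{\mathrm iu-1}).\tag{5}$$

*Proof.* The semigroup $P_t$ of $\log V$ has generator
$$LF(x)=(e^{-x}-c)F'(x)+\int\big(F(x-y)-F(x)\big)\nu(y)\,dy.$$
Since $1/V_t\le e^{\xi_t}/V_0$, Dynkin's formula applies to bounded $C^1$ functions with bounded derivative. Let $z=\mathrm iu$ and $h(x)=e^{zx}$. Both $h$ and $P_\Delta h=hf_z$ are such functions. Differentiating $P_tP_\Delta h=P_\Delta P_th$ at $t=0$ gives $LP_\Delta h=P_\Delta Lh$. Finally,
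$$h^{-1}LP_\Delta h=e^{-x}(zf_z+f_z')-\psi(z)f_z-D_u^\tau f_z,\qquad h^{-1}P_\Delta Lh=ze^{-x}f_{z-1}-\psi(z)f_z.\qquad\square$$

The relation $\int Lh\,d\pi=0$ is (2) for $z=\mathrm iu$.

### 3.2. Estimation of the conditional Mellin transform

At a frequency $u\in[1,U]$ we use (5) near a point $x_u$. The following table defines $x_u$, the order $K_u$ of the local frequency of $f_{\mathrm iu}$, and the order $p$ of a lower bound for the design density.

| | $x_u$ | $K_u$ | $p$ |
|---|---|---|---|
| $\theta>2$ | $x_\circ$ | $u$ | $1$ |
| $\theta\le2$ | $x_\circ+\log u$ | $1$ | $U^{-\theta}$ |

Put $K=K_U$, $N=\lceil KU^{1/8}\rceil$ and $W=[x_\circ-R-3,\,x_U+R+3]$. By Lemma 5.1(ii), we can choose the constant $x_\circ$ so that $\pi(dx)\gtrsim\underline\pi(x)dx\gtrsim p\,dx$ on $W$. Here $\underline\pi=1$ for $\theta>2$, and $\underline\pi(x)=e^{-\theta x}$ for $\theta\le2$. Note that
$$np\asymp K^2U^{2s+2\beta+1}\quad(\theta\ne2),\qquad np\asymp U^{2s+2\beta+1}/\log n\quad(\theta=2).\tag{6}$$

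Let $\chi$ be a smooth probability density supported in $[-1,1]$. Let $\tilde\chi$ be a smooth cutoff, equal to one on $[-R-1,R+1]$ and supported in $[-R-2,R+2]$. Denote their translates by $x_u$ by $\chi_u$ and $\tilde\chi_u$.

Put $w(x)=(1-\operatorname{dist}(x,W))_+$. For $z\in\{\mathrm iu,\mathrm iu-1\}$, let $\hat f_z$ minimize
$$\sum_{j=1}^nw(X_{j-1})\big|\tilde\chi_u(X_{j-1})e^{z(X_j-X_{j-1})}-g(X_{j-1})\big|^2\tag{7}$$
over trigonometric polynomials $g$ of period $|W|$ and degree at most $N$.

### 3.3. Recovering $c$ and $\nu$

The empirical residual of (5) is
$$Q_u(\tau)=\frac{\big\langle D_u^\tau\hat f_{\mathrm iu}-B_u(\hat f_{\mathrm iu},\hat f_{\mathrm iu-1}),\ \chi_u\hat f_{\mathrm iu}\big\rangle}{K_u\int\chi_u|\hat f_{\mathrm iu}|^2}.$$
Write $\mathcal M(z)=\mathbb Ee^{zX_0}$ and $\mathcal M_n(z)=n^{-1}\sum_{j=1}^ne^{zX_j}$. By Lemma 5.1(i) and Theorem 4.1, we can fix constants $u_->0$ and $u_+\ge1$ such that $|\mathcal M(\mathrm iu)|\ge1/2$ on $[0,u_-]$, and $|f_{\mathrm iu}|\asymp|\varphi(u)|$ on $W$ for $u\ge u_+$.

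For $\theta\ne2$, put $\|Q\|_\bullet^2=\int_{u_+}^U|Q_u|^2du$.

For $\theta=2$ we also average over many scales. Let $\ell=(\log U)/100$ and $\chi^*=\ell^{-1}\chi*1_{[-\ell,0]}$. Let $\tilde\chi^*$ be $\tilde\chi$ with its plateau extended by $\ell$ to the left. A star marks quantities built from $\chi^*$ and $\tilde\chi^*$. In this case put
$$\|Q\|_\bullet^2=\int_{u_+}^{U^{3/4}}|Q_u|^2du+\int_{U^{1/2}}^U|Q^*_u|^2du.$$

> **Algorithm: estimation of $c$ and $\nu$**
>
> 1. Compute $\mathcal M_n$ and the least squares fits (7).
> 2. Let $\hat\tau=(\hat c,\hat\nu)$ minimize, over $\mathcal K$, the quadratic contrast
> $$\mathcal C_n(\tau)=\int_0^{u_-}\big|\psi_\tau(\mathrm iu)\mathcal M_n(\mathrm iu)-\mathrm iu\,\mathcal M_n(\mathrm iu-1)\big|^2du+\|Q(\tau)\|_\bullet^2.$$
> 3. Put $\hat k(y)=y\hat\nu(y)$.

A measurable minimizer exists, because $\mathcal K$ is compact and $\mathcal C_n$ is continuous for the norm $|c|+\|k\|_{\mathbb R}$. If (7) is singular or a denominator vanishes, we set $\hat\tau=0$. The algorithm uses the parameters of the class, so it is not adaptive.

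## 4. Theoretical study

We begin with the high-frequency behaviour of $f_{\mathrm iu}$. Put $b_t=\int_0^te^{cr}dr$, $b=b_\Delta$, and
$$\kappa_t(x)=\frac{e^x+b_t}{e^x+b},\qquad a(x)=\exp\Big(-\alpha\int_0^\Delta\log\kappa_t(x)\,dt\Big)\ge1.$$
On any half-line $[x_-,\infty)$, the function $a-1$ and all its derivatives are $O(e^{-x})$.

**Theorem 4.1.** *Assume (A1) and (A2), and fix $x_-\in\mathbb R$. For $u\ge1$ and $x\ge x_-$,*
$$f_{\mathrm iu}(x)=\varphi(u)\big\{(1+be^{-x})^{\mathrm iu}a(x)+\rho_u(x)\big\},\qquad|\rho_u(x)|+\frac{|\rho_u'(x)|}{1+ue^{-x}}\lesssim u^{-2/3}.$$

*Proof.* **1.** Put $v=e^x$, $I_t=\int_0^te^{\xi_r}dr$ and $\Psi=-\xi_\Delta+\log(1+I_\Delta/v)$, so that $f_z(x)=\mathbb Ee^{z\Psi}$. Let $(t_j,y_j)$ be the jumps of $\xi$ on $[0,\Delta]$. The sum $\Sigma=\sum|y_j|$ has bounded exponential moments of every fixed order. Differentiation under the expectation therefore gives
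$$|\partial_x^jf_z|+|\partial_x^j\partial_uf_z|\lesssim_j(1+ue^{-x})^j,\qquad z\in\{\mathrm iu,\mathrm iu-1\}.\tag{8}$$
In particular, it suffices to consider large $u$.

We have $e^\Psi=\int\exp(-\sum_{t_j>t}y_j)\,\mu(dt)$ with $\mu=e^{-c\Delta}(\delta_0+v^{-1}e^{ct}dt)$ on $[0,\Delta]$. Hence the partial derivatives of $\Psi$ in the jump sizes are, up to sign, cumulants of indicator variables. They are bounded by constants depending only on their order. Moreover,
$$-\frac{\partial\Psi}{\partial y_j}=\frac{v+I_{t_j}}{v+I_\Delta}\ge\frac v{v+I_\Delta},\tag{9}$$
and the last expression is $\gtrsim e^{-\Sigma}$.

The linearization of $\Psi$ in the jump sizes is
$$\Psi_0=-c\Delta+\log(1+b/v)-\sum_j\kappa_{t_j}(x)y_j,$$
and $|\Psi-\Psi_0|\le\Sigma^2$. The exponential formula for Poisson measures and (4) give
$$\mathbb Ee^{\mathrm iu\Psi_0}=\varphi(u)(1+b/v)^{\mathrm iu}a(x)\big(1+O(1/u)\big).$$

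**2.** Let $\varepsilon=1/(4\beta+12)$ and $\eta=u^{-1+\varepsilon}$, and fix an integer $l\ge(\beta+1)/\varepsilon$. Split the jumps into independent Poisson families: small jumps with intensity $\nu\,\Theta(\cdot/\eta)$, and big jumps with intensity $q=\nu\,(1-\Theta(\cdot/\eta))$. Then $\|q\|_{BV}\lesssim1/\eta$ and $1\lesssim\int q=\alpha\log(1/\eta)+O(1)$. So the number $N_b$ of big jumps satisfies
$$\mathbb P(N_b<l)\lesssim\eta^{\alpha\Delta}(\log u)^l.$$

On $\{N_b\ge l\}$, condition on everything except the sizes of $l$ big jumps. Integrate by parts once in each of these variables, using $e^{\mathrm iu\Psi}=(\mathrm iu\partial_j\Psi)^{-1}\partial_je^{\mathrm iu\Psi}$. Each factor $q$ is differentiated at most once. By (9), this event contributes $O((u\eta)^{-l})$ to $\mathbb Ee^{\mathrm iu\Psi}$.

On $\{1\le N_b<l\}$, condition on everything except the size of one big jump. The part of $q$ coming from $\tilde\nu$ has bounded $BV$ norm, so one integration by parts gives a factor $1/u$. The other part is smooth, and its $j$-th derivative has $L^1$ norm $O(\eta^{-j}\log u)$. Repeated integration by parts gives $O(1/u)$ for it too. The constants are $O(e^{C\Sigma_0})$, where $\Sigma_0$ is the total variation of the small jumps and is independent of $N_b$. So this event contributes $O(u^{-1}\mathbb P(N_b<l))$.

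Both bounds also hold for $\Psi_0$. On $\{N_b=0\}$ we use $u|\Psi-\Psi_0|\le u\Sigma_0^2$ and $\mathbb E\Sigma_0^2\lesssim\eta^2$. Altogether,
$$|\mathbb Ee^{\mathrm iu\Psi}-\mathbb Ee^{\mathrm iu\Psi_0}|\lesssim(u\eta)^{-l}+\eta^{\alpha\Delta}(\log u)^l(u^{-1}+u\eta^2)\lesssim u^{-\alpha\Delta-3/4}.$$

**3.** Thus $|\varphi\rho_u|\lesssim u^{-\alpha\Delta-3/4}$. By (8), $|\varphi\rho_u^{(j)}|\lesssim_j(1+ue^{-x})^j$. The Landau–Kolmogorov inequality on $[x,x+1]$ yields
$$|\varphi\rho_u'|\lesssim_j(1+ue^{-x})\,u^{-(\alpha\Delta+3/4)(1-1/j)}.$$
Taking $j$ large completes the proof. $\square$

Next we invert (5). For a true parameter $\tau_0\in\mathscr A$ with transform $f_z$, and for $\tau\in\mathcal K-\mathcal K$, put
$$T_u\tau=\frac{\langle D_u^\tau f_{\mathrm iu},\chi_uf_{\mathrm iu}\rangle}{K_u\int\chi_u|f_{\mathrm iu}|^2}.$$
In the next theorem, $c,\nu,k,\psi_\tau$ refer to the difference $\tau$, whereas $\varphi,a,b,\kappa_t$ refer to $\tau_0$. Define
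$$\Lambda(u)=\psi_\tau(\mathrm iu)/(\mathrm iu)\quad(\theta>2),\qquad\Lambda(u)=\psi_\tau'(\mathrm iu)\quad(\theta\le2).$$
In both cases $\Lambda(u)=c+\int e^{-\mathrm iuy}\lambda(y)dy$ with a real function $\lambda$ supported in $[-R,R]$. For $\theta\le2$ we have $\lambda=k$. For $\theta>2$, $\lambda(y)$ equals $\int_y^\infty\nu$ if $y>0$ and $-\int_{-\infty}^y\nu$ if $y<0$. Set $\|\tau\|=|c|+\|\lambda\|_{\mathbb R}$.

For $\theta>2$ and $F=e^{\mathrm iux}g$, Fubini's theorem gives
$$e^{\mathrm iux}D_u^\tau g=cF'+\lambda*F'-\mathrm iu\Lambda(u)F.\tag{10}$$
Let $J$ be an interval and $J'=J+[-R,R]$. From (10) if $\theta>2$, and directly from the definition if $\theta\le2$, we get
$$\|D_u^\tau g\|_J\lesssim\|\tau\|\big(K_u\|g\|_{J'}+\|g'\|_{J'}\big).\tag{11}$$

**Theorem 4.2.** *For large $n$, all $\tau_0\in\mathscr A$ and all $\tau\in\mathcal K-\mathcal K$,*
$$\|\Lambda\|_{[0,U/2]}+\|\tau\|+U^{1/2}|c|+K^{-1}\|k\|_{\mathbb R}\lesssim\|T\tau\|_\bullet+\|\psi_\tau(\mathrm i\,\cdot)\|_{[0,u_-]}+K^{-1}U^{-s}.$$

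*Proof.* **1.** By (4), $\Lambda=c+P+r$, where $\|r\|_{[U/8,\infty)}\lesssim U^{-s}/K$ and $P$ lies in the span of $u^{-1}\log u,u^{-1},\dots,u^{-s-1}$. This span is finite-dimensional and invariant under dilations. Equivalence of norms and scaling give
$$U^{1/2}|c|+\|P\|_{[U/4,\infty)}\lesssim\|c+P\|_{[U/8,U/4]}.$$
By Plancherel's identity,
$$U^{1/2}|c|+\|\lambda\|_{\mathbb R}\lesssim\|\Lambda\|_{[0,U/4]}+U^{-s}/K.\tag{12}$$

The same argument applied to $\psi'_\tau$ gives $\|k\|_{\mathbb R}\lesssim\|\psi_\tau'(\mathrm i\,\cdot)\|_{[0,U/4]}+U^{-s}$ for every $\theta$. If $\theta>2$, then $\psi_\tau'(\mathrm iu)=\Lambda+u\Lambda'$. Since $\Lambda$ is bounded and band-limited, $\Lambda'$ is its convolution with a fixed Schwartz function. Also $\Lambda(-u)=\overline{\Lambda(u)}$. Thus in all cases
$$\|k\|_{\mathbb R}\lesssim K\|\Lambda\|_{[0,U/2]}+U^{-s}.$$

It remains to bound $\|\Lambda\|_{[0,U/2]}$. In Steps 2–4 we show that, for any fixed $H\ge u_+$ and large $n$,
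$$\|\Lambda\|_{[0,U/2]}\lesssim\|T\tau\|_\bullet+H^{-1/6}\|\tau\|+\|\Lambda\|_{[0,2H]},\tag{13}$$
with a constant independent of $H$.

**2.** Let $\theta>2$. Put $S(x)=\log(e^x+b)$ and $\kappa=\kappa_0=S'$. Let $\omega$ be the probability measure proportional to $\chi_ua^2dx$, which does not depend on $u$. By (10) and Theorem 4.1,
$$\mathrm iT_u\tau=\Lambda(u)-cG_u(0)-\int G_u(y)\lambda(y)\,dy+O(u^{-2/3}\|\tau\|),$$
where
$$G_u(y)=\int\kappa(x-y)\frac{a(x-y)}{a(x)}e^{\mathrm iu(S(x-y)-S(x))}\omega(dx).$$

Compare $G_u$ with $G_u^0(y)=\int\kappa(x)e^{-\mathrm iu\kappa(x)y}\omega(dx)$. Taylor's formula gives $|G_u-G_u^0|\lesssim|y|+uy^2$. Since $\kappa'\gtrsim1$ on compact sets, one integration by parts in $x$ gives $|G_u|+|G_u^0|\lesssim1/(u|y|)$. Using the first bound for $|y|\le u^{-2/3}$ and the second elsewhere, we get $\|G_u-G_u^0\|_{[-R,R]}\lesssim u^{-2/3}$. Hence
$$\mathrm iT_u\tau=\Lambda(u)-\int\kappa(x)\Lambda(\kappa(x)u)\,\omega(dx)+O(u^{-2/3}\|\tau\|).$$

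On the support of $\omega$, the function $\kappa$ is bounded by a constant smaller than one. By Minkowski's inequality, the integral operator has norm at most $\int\kappa^{1/2}d\omega$ on $L^2[0,U/2]$. It is therefore a uniform contraction, and (13) follows.

**3.** Let $\theta\le2$ and $b_\circ=be^{-x_\circ}$. By Theorem 4.1,
$$f_{\mathrm iu}(x_u+x)/\varphi(u)=\exp(\mathrm ib_\circ e^{-x})+O(u^{-2/3})\quad\text{in }C^1[-R-1,R+1].$$
Consequently $T_u\tau=\Xi(u)+O(u^{-2/3}\|\tau\|)$, where
$$\Xi(u)=c\,m(0)+\int m(y)e^{-\mathrm iuy}k(y)\,dy,\qquad m(y)=\frac1y\int\chi(x)\Big(1-e^{\mathrm ib_\circ e^{-x}(e^y-1)}\Big)dx.$$

The function $m$ is smooth and has no real zeros. Indeed, $\operatorname{Re}(ym(y))>0$ for $y\ne0$, and $m(0)=-\mathrm ib_\circ\int\chi e^{-x}dx$. Extend $1/m$ from $[-R,R]$ to a smooth function supported in $[-R-1,R+1]$. This gives a Schwartz function $\Omega$ with $\Lambda=\Omega*\Xi$. The bounds on $\Omega$ are uniform, because $b_\circ$ ranges over a compact subset of $(0,\infty)$.

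Split $\Xi$ into its restriction to $[H,U']$ and the remainder, and use $|\Xi|\lesssim\|\tau\|$ for the remainder. For $4H\le U'\le U$ this gives
$$\|\Lambda\|_{[2H,U'/2]}\lesssim\|\Xi\|_{[H,U']}+H^{-1}\|\tau\|\lesssim\|T\tau\|_{[H,U']}+H^{-1/6}\|\tau\|.$$
Taking $U'=U$ proves (13) for $\theta<2$.

**4.** Let $\theta=2$. Step 3 with $U'=U^{3/4}$ handles $[2H,U^{3/4}/2]$. For the remaining frequencies we repeat it with $\chi^*$. The error in $C^1[-\ell-R-1,R+1]$ is now $O(e^{3\ell}u^{-2/3})$, so
$$\|T^*\tau-\Xi^*\|_{[U^{1/2},U]}\lesssim e^{4\ell}U^{-1/12}\|\tau\|=o(1)\|\tau\|.$$

We claim that $|m^*|\gtrsim1$ on $[-R-1,R+1]$. Put $\zeta=b_\circ|e^y-1|\asymp|y|$. Then
$$\operatorname{Re}(ym^*(y))\ge\frac1\ell\int_{e\zeta}^{e^{\ell-1}\zeta}\frac{1-\cos t}t\,dt.$$
If $|y|\ge1/\ell$, the right side is $\gtrsim1$. If $|y|<1/\ell$ and $e^{\ell+1}\zeta\ge1$, it is $\gtrsim1/\ell>|y|$. If $e^{\ell+1}\zeta<1$, all phases in $m^*$ have the same sign and modulus below one, so $|\operatorname{Im}m^*|\gtrsim\int\chi^*e^{-x}dx\gtrsim1$. This proves the claim.

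Convolution with $\Omega^*$ is thus uniformly bounded on $L^2$. Furthermore, $|\partial^jm^*|\lesssim_je^{(j+1)\ell}$, which gives $|\Omega^*(t)|\lesssim_j(e^{2\ell}/|t|)^j$ and $|\Xi^*|\lesssim e^\ell\|\tau\|$. Therefore
$$\|\Lambda\|_{[2U^{1/2},U/2]}\lesssim\|T^*\tau\|_{[U^{1/2},U]}+o(1)\|\tau\|,$$
and (13) follows.

**5.** On $\mathbb R\times L^2[-R,R]$, the map $(c,\lambda)\mapsto\Lambda\in L^2[0,2H]$ is compact. The map $(c,\lambda)\mapsto\psi_\tau(\mathrm i\,\cdot)\in L^2[0,u_-]$ is bounded, and it is injective by analyticity. Ehrling's lemma gives
$$\|\Lambda\|_{[0,2H]}\le H^{-1/6}\|\tau\|+C_H\|\psi_\tau(\mathrm i\,\cdot)\|_{[0,u_-]}.$$
Insert this bound and (12) into (13). For $H$ large enough, the terms containing $\|\tau\|$ are absorbed. $\square$

**Theorem 4.3 (upper bound).** *Let $U$ be given by (3). Then*
$$\lim_{\zeta\to\infty}\limsup_{n\to\infty}\sup_{\mathscr A}\mathbb P\big\{\|\hat k-k\|_{\mathbb R}+U^{1/2}|\hat c-c|>\zeta U^{-s}\big\}=0.$$
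*If $\beta=0$ and $\theta>2$, then also $\|\hat\nu-\nu\|_{\mathbb R}=O_P(U^{-s})$.*

*Proof.* **1.** Put $e_u=\hat f_{\mathrm iu}-\tilde\chi_uf_{\mathrm iu}$, $e_u^-=\hat f_{\mathrm iu-1}-\tilde\chi_uf_{\mathrm iu-1}$, and
$$E_u=\|e_u\|_W+\|e_u^-\|_W+N^{-1}\|e_u'\|_W.$$
Lemma 5.2, relation (6) and the bound $\int_1^UK_u^{-2}du\le U/K$ give
$$S_1:=\sup_{1\le u\le U}\frac{E_u^2}{|\varphi(u)|^2}=O_P(K^{-1}U^{1/8-2s}\log n),$$
$$S_2:=\int_1^U\frac{N^2E_u^2}{K_u^2|\varphi(u)|^2}du=O_P(U^{3/8-2s}\log n).$$
Both are $o_P(1)$, and $S_1S_2=o_P(K^{-2}U^{-2s})$ because $s\ge1$. In particular, with probability tending to one, $\int\chi_u|\hat f_{\mathrm iu}|^2\asymp|\varphi(u)|^2$ for all $u\in[u_+,U]$.

Let $\hat T_u$ be $T_u$ with $\hat f_{\mathrm iu}$ in place of $f_{\mathrm iu}$. By (11) and Theorem 4.1,
$$|\hat T_u\tau-T_u\tau|\lesssim\|\tau\|\frac{NE_u}{K_u|\varphi(u)|}.$$
These bounds also hold for the starred quantities on $[U^{1/2},U]$, since $e^\ell\le N$. Thus $\|\hat T\tau-T\tau\|_\bullet=o_P(1)\|\tau\|$, simultaneously for all $\tau$.

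**2.** We show that $\mathcal C_n(\tau_0)=O_P(K^{-2}U^{-2s})$. By (5), the numerator of $Q_u(\tau_0)$ equals
$$\big\langle D_u^{\tau_0}e_u-B_u(e_u,e_u^-),\ \chi_uf_{\mathrm iu}+\chi_ue_u\big\rangle.$$
The term quadratic in the errors is $O(NE_u^2)$. Its contribution to $\|Q(\tau_0)\|_\bullet^2$ is $O(S_1S_2)$, and likewise with stars.

Taking adjoints, we write the linear term as $\langle e_u,g_1\rangle+\langle e_u^-,g_2\rangle$. The functions $g_i$ are deterministic, supported in $[x_u-R-1,x_u+R+1]$, and bounded by $CK_u|\varphi(u)|$. By Lemma 5.2, the contribution of the linear term on $[u_+,U']$ is
$$O_P\big(U'U^{2\beta}/(np)\big).$$
By (6), this has the required order both for $\theta\ne2$, $U'=U$, and for $\theta=2$, $U'=U^{3/4}$.

For the starred linear term, $|g_i(x)|\lesssim\ell^{-1}ue^{-x}|\varphi(u)|$ on $[x_u-\ell-R-1,x_u+R+1]$, and $g_i=0$ elsewhere. Hence
$$\int|g_i|^2e^{2x}dx\lesssim u^2|\varphi(u)|^2/\ell,\qquad\|g_i\|_W^2\lesssim e^{2\ell}|\varphi(u)|^2.$$
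Lemma 5.2 bounds its contribution by $O_P(U^{2\beta+3}/(n\ell))=O_P(U^{-2s})$.

The first integral in $\mathcal C_n(\tau_0)$ is $O_P(n^{-1}\log n)$. This follows from (2) and Lemma 5.1(iii), applied to $e^{\mathrm iux}$ and to $e^{(\mathrm iu-1)\max(x,-\log n)}$. Since $\mathbb EA_\infty^{-2}\lesssim1$, the truncation changes the mean by $O(1/n)$ and affects the sample with probability $O(1/n)$.

**3.** Let $\tau=\hat\tau-\tau_0$. The residuals are affine in the parameter and $\mathcal C_n(\hat\tau)\le\mathcal C_n(\tau_0)$, so
$$\|\hat T\tau\|_\bullet^2+\|(\mathcal M_n\psi_\tau)(\mathrm i\,\cdot)\|_{[0,u_-]}^2\le4\,\mathcal C_n(\tau_0).$$
The right side in Theorem 4.2 is therefore $O_P(U^{-s}/K)+o_P(1)\|\tau\|$. Absorbing the last term proves the first assertion.

If $\beta=0$ and $\theta>2$, we also obtain $\|\psi_\tau(\mathrm i\,\cdot)\|_{[0,U/2]}=O_P(U^{-s})$. Here $\psi_\tau(\mathrm iu)$ is an affine function of $u$ minus the Fourier transform of the difference of the densities. Apply the argument for (12) to the span of $u,1,u^{-1},\dots,u^{-s}$. It bounds the affine part on $[0,U/2]$, and the Fourier transform on $[U/2,\infty)$, by $O_P(U^{-s})$. Plancherel's identity gives the second assertion. $\square$

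The bound for the drift is a by-product, and we do not claim that it is optimal. The bound for the Lévy density is optimal, as we now show.

**Theorem 4.4 (lower bound).** *If $R$ is large enough in terms of $s,\beta,\theta,\Delta$, there is $\zeta>0$ such that*
$$\liminf_{n\to\infty}\inf_{\tilde k}\sup_{\mathscr A}\mathbb P\big\{\|\tilde k-k\|_{\mathbb R}\ge\zeta U^{-s}\big\}>0,$$
*where the infimum is over all estimators based on $V_0,V_\Delta,\dots,V_{n\Delta}$.*

*Proof.* **1.** Put $(\sigma,\theta')=(1,0)$ if $\theta=\infty$, and $(\sigma,\theta')=(-1,\theta)$ otherwise. Let
$$\nu_0(y)=\frac\beta\Delta\frac{\Theta(y)}{|y|}1_{\{\sigma y>0\}}+\tilde\nu_0(y),$$
where $\tilde\nu_0\ge0$ is smooth, supported in $\sigma[1,8]$, and equal to one on $J=\sigma[2,7]$. If $\theta=\infty$, take $c=0$. Otherwise choose $c$ so that $\psi(\theta)=0$. In both cases $\psi'(0)>0$.

Let $\vartheta$ be smooth, supported in $\sigma[3,6]$, and equal to one on $\sigma[4,5]$. For integers $j\in(U,2U]$ and $\epsilon_j\in\{0,1\}$, define
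$$h_j=(2\pi j)^{-2}\,\partial_y(\partial_y-\theta')\big[\vartheta(y)\cos(2\pi jy)\big],\qquad\nu_\epsilon=\nu_0+U^{-s-1/2}\sum_j\epsilon_jh_j.$$
Then $\|\nu_\epsilon-\nu_0\|_{H^s}\lesssim1$ and $\sup|\nu_\epsilon-\nu_0|\lesssim U^{1/2-s}\to0$. Also $\int h_j=\int e^{-\theta'y}h_j=0$, so neither the mass of $J$ nor the tail index depends on $\epsilon$. For large $R$ and $n$, all pairs $(c,\nu_\epsilon)$ belong to $\mathscr A$.

On $\sigma[4,5]$ the functions $h_j$ are orthogonal, with squared norms at least $1/2$.

**2.** Let $\epsilon$ and $\epsilon'$ differ in one coordinate. By Lemma 5.3, the Kullback divergence $\mathrm{KL}(v)$ between their transition laws from $v$ satisfies
$$\mathrm{KL}(v)\lesssim U^{-2s-2\beta-1}(1+1/v)^C\min\{1,(1+v)/U\}^2.\tag{14}$$
By Lemma 5.1(i), the stationary mean of the product of the last two factors is $O(U^{-\min(\theta,2)})$ for $\theta\ne2$. It is $O(U^{-2}\log U)$ for $\theta=2$. So (3) gives $n\,\mathbb E_\epsilon\mathrm{KL}(V_0)\lesssim1$.

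**3.** By Lemma 5.1(ii), all the invariant laws dominate $c_1\mu$, for one probability measure $\mu$ and a constant $c_1>0$. Start both chains from $\mu$. Their marginals are then bounded by $1/c_1$ times their invariant laws. By the chain rule, the divergence between the two path laws is $O(1)$.

The inequality $\int dP\wedge dP'\ge\frac12e^{-\mathrm{KL}(P,P')}$ [15, Lemma 2.6] bounds their affinity from below. The stationary path laws dominate $c_1$ times these laws, so their affinity is at least some $c_2>0$.

Assouad's argument [15, Section 2.7] now shows that any estimator of $\epsilon$ misses, under some $\epsilon$, an expected proportion at least $c_2/2$ of the coordinates. It therefore misses a proportion at least $c_2/4$ with probability at least $c_2/4$. Apply this to the vertex whose density is closest to $\tilde k(y)/y$ in $L^2(\sigma[4,5])$. On that event, orthogonality gives $\|\tilde k-k\|_{\mathbb R}^2\gtrsim U\cdot U^{-2s-1}$. $\square$

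## 5. Appendix. Additional proofs

The first lemma includes a uniform version of the classical Cramér and Kesten–Goldie bounds.

**Lemma 5.1.** *The following statements hold uniformly on $\mathscr A$.*

*(i) $\mathbb EA_\infty^{-q}\lesssim_q1$ for every $q>0$. If $\theta=\infty$, then $\mathbb EA_\infty^2\lesssim1$. If $\theta<\infty$ and $\theta_0\in(1/R,\theta]$ is the positive zero of $\psi$, then $\mathbb P(X_0>x)\asymp e^{-\theta_0x}$ for $x\ge0$.*

*(ii) There is a constant $x_*$ with the following property. If $\theta<\infty$, then $\pi(dx)\gtrsim e^{-\theta x}dx$ on $[x_*,\infty)$. If $\theta=\infty$, then $\pi(dx)\gtrsim dx$ on each fixed compact subset of $(-\infty,x_*]$.*

*(iii) If $\sup|g|$ and the Lipschitz constant of $g$ are bounded by a fixed power of $n$, then*
$$\operatorname{Var}\Big(\frac1n\sum_{j=1}^ng(X_j)\Big)\lesssim\frac{\log n}n\,\mathbb E|g(X_0)|^2+n^{-10}.$$

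*Proof.* **1.** The negative moments are bounded because $A_\infty\ge\exp(-\sup_{t\le1}\xi_t)$. By (A2) and Minkowski's inequality, the variable $Y=\int_0^\infty(1\wedge e^{-\xi_t})dt$ satisfies
$$(\mathbb EY^q)^{1/q}\le\int_0^\infty e^{-t/(qR^2)}dt=qR^2,\qquad q\ge1.$$
For subordinators, $A_\infty=Y$.

Let $\theta<\infty$. Put $\varsigma_x=\inf\{t:-\xi_t>x\}$ for $x>0$, and $\varsigma_0=0$. Optional stopping of the martingale $e^{-\theta_0\xi}$ gives
$$e^{-\theta_0(x+R)}\le\mathbb P(\varsigma_x<\infty)\le e^{-\theta_0x}.$$
On $\{\varsigma_x<\infty\}$ we have $A_\infty\ge e^xA_\infty'$ with an independent copy $A_\infty'$. Together with the bound on negative moments, this proves the lower tail bound.

For integer $j$, the integral of $e^{-\xi}$ over $[\varsigma_j,\varsigma_{j+1})$ is at most $e^{j+R}1_{\{\varsigma_j<\infty\}}$ times a copy of $Y$ independent of the indicator. With $q=\theta+1$ and integer $l$, Minkowski's inequality yields
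$$\mathbb E[A_\infty^q;\varsigma_l=\infty]\lesssim\Big(\sum_{j<l}e^{j(1-\theta_0/q)}\Big)^q\lesssim e^{l(q-\theta_0)}.$$
By Markov's inequality, $\mathbb P(X_0>l)\lesssim e^{-\theta_0l}$.

**2.** By (i), there is a constant $D$ with $\mathbb P(|X_0|\le D)\ge1/2$ and, if $\theta<\infty$, with $\mathbb P(|X_0-x|\le D)\gtrsim e^{-\theta x}$ for $x\ge D$. The function $k$ is uniformly Hölder on each half-line. So (A2) provides a constant $\eta>0$ and a point $y_0$ with $3\eta\le|y_0|\le R$ such that $\nu\gtrsim1$ on $[y_0-2\eta,y_0+2\eta]$.

Fix $l\ge1$ and start $\log V$ at $x'\ge-D$. Consider paths on $[0,T]$ with exactly $l$ jumps in this interval, whose other jumps have total variation at most one. Write the $l$ sizes as $y_0+t+z_i$ with $z_l=0$, and restrict to $|t|\le\eta$ and $|z_i|\le\eta\wedge l^{-1}$. For $T=T(l)$ small enough,
$$|\log V_T-(x'-ly_0-lt)|\le3.$$
The map $t\mapsto\log V_T$ is monotone and $l$-Lipschitz. A change of variables and stationarity give
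$$\pi(dx)\gtrsim_l\mathbb P\big(X_0\ge-D,\ |X_0-x-ly_0|\le l\eta-3\big)\,dx.$$

For $\theta<\infty$, take one $l\ge(D+3)/\eta$ and $x_*=D+lR$.

For $\theta=\infty$ we have $y_0\ge3\eta$. Each $l\ge l_0=\lceil(D+R+3)/\eta\rceil$ gives a lower bound on $\{|x+ly_0|\le R\}$. Boundedly many of these intervals cover any fixed compact subset of $(-\infty,-l_0R]$.

**3.** Let $V'$ be driven by the same $\xi$ as $V$, from an independent stationary initial value. Then
$$|\log V_t-\log V_t'|\le|V_0-V_0'|\,e^{-\xi_t}(1/V_t+1/V_t').$$
Raise this to the power $1/(4R)$, and use the Cauchy–Schwarz inequality, (i) and (A2). It follows that $\mathbb E(1\wedge|\log V_t-\log V_t'|)$ decays exponentially in $t$. Since $V_t'$ is independent of $V_0$, the covariance of $g(X_0)$ and $g(X_j)$ is $O(n^Ce^{-j/C})$. Use this bound for $j>C'\log n$, and the bound $\mathbb E|g(X_0)|^2$ for the other lags. $\square$

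**Lemma 5.2.** *There are events $\mathcal W_n$ with $\inf_{\mathscr A}\mathbb P(\mathcal W_n)\to1$, on which (7) is nonsingular, such that the following holds. For $1\le u\le U$, $e\in\{e_u,e_u^-\}$ and deterministic $g\in L^2(W)$,*
$$\mathbb E\big[|\langle e,g\rangle|^2;\mathcal W_n\big]\lesssim\frac1n\int_W\frac{|g|^2}{\underline\pi}+\frac{U^{-1/2}}{np}\|g\|_W^2,$$
$$\mathbb E[E_u^2;\mathcal W_n]\lesssim\frac N{np},\qquad\mathbb E\big[\sup_uE_u^2;\mathcal W_n\big]\lesssim\frac{UN}{np}.$$
*For $\theta=2$, the same bounds hold for the starred errors on $[U^{1/2},U]$.*

*Proof.* **1.** Let $(\phi_l)$ be a real basis of the trigonometric polynomials in (7), orthonormal in $L^2(w\pi)$. Every such polynomial $g$ satisfies
$$\sup|g|^2\lesssim N\|g\|_W^2\lesssim(N/p)\|g\|_{L^2(w\pi)}^2,$$
so $\sum_l\phi_l^2\lesssim N/p$. By Lemma 5.1(iii), the weighted empirical Gram matrix $\Gamma$ satisfies
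$$\mathbb E\|\Gamma-I\|_{HS}^2\lesssim N^2\log n/(np).$$
Put $\mathcal W_n=\{\|\Gamma-I\|\le N^{-1/2}U^{-1/4}\}$. By (6), its complement has probability $O(N^3U^{1/2}\log n/(np))=o(1)$.

**2.** The regression function in (7) is $h=\tilde\chi_uf_z$. It agrees with its periodic extension on the support of $w$. By (8), its $j$-th derivative is $O(K^j)$, or $O(e^{j\ell})$ in the starred case. Since $|W|\lesssim\log n$, its Fourier sum of degree $N$ approximates it in $C^1$ to within any fixed negative power of $n$.

Up to an error of that order, on $\mathcal W_n$ we have
$$e=\sum_l(\Gamma^{-1}Z)_l\phi_l,\qquad Z_l=\frac1n\sum_{j=1}^n(w\phi_l)(X_{j-1})\,\varepsilon_j.$$
Here the regression residuals $\varepsilon_j$ are martingale differences with bounded conditional variances. Hence $\mathbb E|\sum_ld_lZ_l|^2\lesssim|d|^2/n$ for every deterministic vector $d$.

Write $\Gamma^{-1}Z=Z+(\Gamma^{-1}-I)Z$. For the first part, use Bessel's inequality in the form $\sum_l|\langle\phi_l,g\rangle|^2\lesssim\int_W|g|^2/\underline\pi$. The polynomial given by the second part has squared $L^2(W)$ norm $O(N^{-1}U^{-1/2}|Z|^2/p)$, and $\mathbb E|Z|^2\lesssim N/n$. This proves the first bound. Together with Bernstein's inequality for derivatives, it also proves the second.

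**3.** The fit is linear in the responses. So $\partial_ue$ is the regression error for the responses differentiated in $u$. These also have bounded conditional variances, and their regression function obeys the same bounds by (8). The third bound follows by applying
$$\sup_u\|F(u)\|^2\lesssim\int\big(\|F(u)\|^2+\|\partial_uF(u)\|^2\big)du$$
to $F(u)=(e_u,e_u^-,e_u'/N)$. $\square$

**Lemma 5.3.** *Inequality (14) holds for neighbouring hypotheses in the proof of Theorem 4.4.*

*Proof.* **1.** Let $d=\lceil\beta\rceil$. If $\beta>0$, split the jumps on $[0,\Delta]$ with sizes in $\sigma(0,1/2)$ into $d$ independent Poisson families of equal intensity. In each family, the points $-\log(2|y|)$ form a homogeneous Poisson process of rate $\beta/d\le1$. So the largest absolute size $g_i$ in family $i$ has density proportional to $g^{\beta/d-1}$ on $(0,1/2)$. It is independent of the jump times and of the ratios of the sizes to $g_i$. The sum of the absolute ratios has all exponential moments. If $\beta=0$, there are no variables $g_i$.

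Let $N_J$ be the number of jumps with sizes in $J$. Let $\mathcal G$ be generated by $N_J$, the times and ratios in the $d$ families, and all jumps that lie neither in $J$ nor in these families. These variables have the same law under both hypotheses.

Let $\bar\Sigma$ be the total variation of the jumps when all $g_i$ are set to $1/2$ and all absolute sizes in $J$ are set to $7$. Put $M=(2+1/v)e^{\bar\Sigma}$. Then $M$ is $\mathcal G$-measurable, $N_J\le M$, and $\mathbb EM^C\lesssim_C(1+1/v)^C$.

Given $\mathcal G$, the jumps in $J$ have independent uniform times and independent sizes. The size density is $q$ under one hypothesis and $\tilde q=q\pm U^{-s-1/2}h_j/5$ under the other. Both take values in $[1/10,3/10]$.

We switch the jumps from $q$ to $\tilde q$ one at a time. We shall show that each switch multiplies the conditional density of $\log V_\Delta$ by $1+O(M^C\delta)$, where
$$\delta=U^{-s-1/2-\beta}\min\{1,(1+v)/U\}.$$
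It suffices to prove this with the other jumps in $J$ held fixed.

**2.** Let $y$ and $t$ be the size and time of the jump being switched. Let $\tilde\xi$ be $\xi$ without this jump, and $\tilde I_t=\int_0^te^{\tilde\xi_r}dr$. Then
$$\log V_\Delta=\Phi(y,t,g)=-\tilde\xi_\Delta+\log\big(e^{-y}(v+\tilde I_t)+\tilde I_\Delta-\tilde I_t\big).$$
The derivatives of $\Phi$ in $(y,g)$ of any fixed positive order are bounded by $M^C$. They and $\Phi$ itself are $M^C$-Lipschitz in $t$. By (9), $M^{-C}\le|\partial_y\Phi|\le1$. Since the jumps in a family have the same sign, (9) also gives $|\partial_{g_i}\Phi|\ge M^{-C}$.

Fix $z$, and let $Y(t,g)\in J$ solve $\Phi=z$ wherever this is possible. Then $|\partial_{g_i}Y|\ge M^{-C}$, and $Y$ obeys the same upper bounds as $\Phi$. Implicit differentiation gives
$$\partial_tY=\frac{(1-e^{Y})e^{\tilde\xi_t}}{v+\tilde I_t}.$$
Hence $Y$ is monotone in $t$. On the interval where it is defined, $1/\partial_tY$ has supremum and total variation at most $M^C(1+v)$.

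The density of $\log V_\Delta$ at $z$ under $q$ is $\mathfrak p(z)=\mathbb E_{t,g}[q(Y)/|\partial_y\Phi|]$, where the integrand is zero if $Y$ is undefined. Define $\tilde{\mathfrak p}$ in the same way from $\tilde q$. We can write $h_j=\operatorname{Re}(\vartheta_je^{2\pi\mathrm ijy})$ with uniformly smooth functions $\vartheta_j$ supported in $\sigma[3,6]$. Therefore
$$|\tilde{\mathfrak p}(z)-\mathfrak p(z)|\le U^{-s-1/2}\Big|\mathbb E_{t,g}\big[e^{2\pi\mathrm ijY}\vartheta_j(Y)/|\partial_y\Phi|\big]\Big|.$$

**3.** Split the density of each $g_i$ at $1/U$. The lower part has mass $O(U^{-\beta/d})$, and the upper part has $BV$ norm $O(U^{1-\beta/d})$. In each of the $2^d$ resulting terms, integrate by parts once in every variable that carries an upper part. The expectation becomes a sum of boundedly many terms of the form
$$\int\mu(dg)\int_0^\Delta e^{2\pi\mathrm ijY(t,g)}A(t,g)\,dt,\qquad\|\mu\|_{TV}\lesssim U^{-\beta}.$$
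Each amplitude $A$ vanishes unless $Y\in\sigma[3,6]$. It is bounded by $M^C$ and is $M^C$-Lipschitz in $t$.

The inner integral is $O(M^C)$. One integration by parts in $t$ shows that it is also $O(M^C(1+v)/U)$. Thus $|\tilde{\mathfrak p}-\mathfrak p|\lesssim M^C\delta$.

If $\tilde{\mathfrak p}(z)\ne\mathfrak p(z)$, then $Y\in\sigma[3,6]$ at some point $(t,g)$. By the Lipschitz bounds, $Y$ exists in $J$ on a relative neighbourhood of radius $M^{-C}$ of that point. The densities of $t$ and $g$ are bounded from below, so $\mathfrak p(z)\gtrsim M^{-C}$. Enlarging $C$, we obtain $|\tilde{\mathfrak p}/\mathfrak p-1|\lesssim M^C\delta$, as claimed.

**4.** Each such ratio also lies in $[1/3,3]$, so its logarithm is $O(M^C\delta)$. After $N_J\le M$ switches, the conditional log-likelihood ratio is still $O(M^C\delta)$. If $N_J=0$, the conditional laws coincide.

If a log-likelihood ratio is bounded in modulus by $r$, the divergence is at most $\min\{r,\,r(e^r-1)\}\le2r^2$. Convexity of the divergence now gives $\mathrm{KL}(v)\lesssim\delta^2\,\mathbb EM^C$, which is (14). $\square$
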